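\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Learning decision trees with adversarial noise\\ under arbitrary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decision trees can be properly learned in quasipolynomial time if the labels are deterministic and clean, or if the distribution is uniform. We show that dropping both conditions makes the problem far harder. Unless SAT has subexponential-time randomized algorithms, a learner that outputs a stochastic decision tree needs time $\exp(n^{1/(\log\log n)^{O(1)}})$, even to weakly learn one disjunction at a vanishing noise rate. Under subexponential sparse LPN the bound becomes $\exp(n^{\Omega(1)})$, and it holds for learners that output circuits of any constant depth. Neither bound restricts the size of the hypothesis. The second rests on a new switching lemma for correlated random restrictions.

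We also give a proper algorithm for size-$s$ stochastic decision trees that works under every distribution. It runs in time $n^{O(\sqrt{n\log s}/\eps)}$ and achieves error $\opt+2\eta+\eps$ from $\eta$-corrupted samples.
\end{abstract}

\section{Introduction}

Two quasipolynomial-time algorithms learn decision trees from random examples and return a tree. The algorithm of Ehrenfeucht and Haussler~\cite{EH89} works under every distribution, but needs labels that a small tree computes exactly. The algorithm of Blanc, Lange, and Tan~\cite{BLT21}, which builds on~\cite{MR02}, allows the target to be a \emph{stochastic} decision tree and allows an adversary to corrupt the sample, but needs the uniform distribution.

Uniformity lets one truncate a size-$s$ tree at depth $\log(s/\eps)$. Under a general distribution, a typical input may follow a very long path. Ehrenfeucht and Haussler cope with long paths by searching for a perfect fit, and Blanc, Lange, and Tan remark that this approach appears inherently unable to handle stochasticity or noise. Their remark concerns one algorithm. We ask about the problem itself:
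\begin{itemize}
\item[$\circ$] Can \emph{any} quasipolynomial-time algorithm be proper, distribution-free, and noise-tolerant at once?
\item[$\circ$] If not, does it help to allow richer hypotheses, such as DNFs or constant-depth circuits?
\end{itemize}
Under standard hardness assumptions, we answer both questions in the negative.

\subsection{Our results}

We use the noise model of~\cite{BLT21}, with an arbitrary distribution on inputs.

\begin{definition}[$\eta$-corrupted samples~\cite{BEK02}]
Draw independent examples $(x,T(x))$ with $x\sim\D$. An adversary inspects them and replaces at most an $\eta$ fraction by arbitrary labeled examples. The result is an \emph{$\eta$-corrupted sample} of $T$ under $\D$.
\end{definition}

We begin by showing that the error guarantee of~\cite{BLT21} can be achieved under every distribution in subexponential time.

\begin{theorem}[Properly learning stochastic decision trees under any distribution]\label{thm:alg}
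Let $n,s\ge2$. There is an algorithm that, for every distribution $\D$ on $\zo^n$ and every size-$s$ stochastic decision tree $T$, takes an $\eta$-corrupted sample of $T$ under $\D$, runs in time $n^{O(\sqrt{n\log s}/\eps)}\cdot\poly(\log(1/\delta))$, and with probability $1-\delta$ returns a deterministic decision tree $h$ with
\[\Pr_{x\sim\D}[h(x)\ne T(x)]\le\opt+2\eta+\eps.\]
Here $\opt$ is the Bayes optimal error of $T$ under $\D$.
\end{theorem}

Our main results show that a running time of this form cannot be avoided. They hold for a much easier task.

\begin{definition}[$\Lambda$-weak learner]
Let $\Lambda=\Lambda(n)$. A \emph{$\Lambda$-weak learner} runs in time $2^{\Lambda}$ and has the following guarantee for all large $n$, all distributions on $\zo^n$, and all targets that are monotone disjunctions. Given a sample in which an adversary has flipped at most a $1/\Lambda$ fraction of the labels, it returns with probability at least $2/3$ a hypothesis of error at most $1/2-1/\Lambda$.
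\end{definition}

A disjunction is a deterministic tree with at most $n+1$ leaves. So lower bounds for weak learners apply to the task of Theorem~\ref{thm:alg}, already for $s=n+1$ and $\eta=\eps=0.1$.

\begin{theorem}[First main result: tree hypotheses]\label{thm:trees}
There is a constant $c$ such that the following holds for $\Lambda(n)=n^{1/(\log\log n)^c}$. If some $\Lambda$-weak learner outputs stochastic decision trees, then {\sc 3Sat} instances of length $N$ can be decided in randomized time $2^{N^{o(1)}}$. In particular, no such learner exists under the randomized Exponential Time Hypothesis (ETH).
\end{theorem}

The second main result makes the exponent polynomial and greatly enlarges the hypothesis class. It uses the hardness of noisy sparse linear equations~\cite{Fei02,Ale03}. Subexponential versions with inverse-polynomial noise are used in cryptography (see e.g.~\cite{RVV24}).

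\begin{assumption}[Subexponential sparse LPN]\label{ass:lpn}
There are constants $q\ge3$ and $\gamma>0$ such that the following holds for all large $N$. Draw $\lceil N^{1+\gamma}\rceil$ independent uniform $q$-element subsets of $[N]$. Label each with the corresponding parity of a uniform secret in $\mathbb F_2^N$, flipped independently with probability $N^{-\gamma}$. No circuit of size $2^{N^\gamma}$, given the subsets, distinguishes these labels from uniform bits with advantage $1/\log^2N$.
\end{assumption}

\begin{theorem}[Second main result: constant-depth hypotheses]\label{thm:circuits}
Under Assumption~\ref{ass:lpn}, for every constant $k\ge2$ there is a $c_k>0$ such that no $n^{c_k}$-weak learner outputs depth-$k$ circuits or stochastic decision trees.
\end{theorem}

Under this assumption, then, properly learning polynomial-size trees with adversarial noise, to constant accuracy, takes time $2^{n^{\Theta(1)}}$. Noise of rate $n^{-\Omega(1)}$ is enough to move the problem from quasipolynomial time to this regime.

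\subsubsection{Summary and comparison with existing results}

For noiseless proper learning of trees, Alekhnovich et al.~\cite{ABFKP08} ruled out polynomial time, and Koch, Strassle, and Tan~\cite{KST23} proved an $n^{\tilde\Omega(\log\log s)}$ bound. By~\cite{EH89}, bounds in that setting cannot exceed quasipolynomial.

Weakly learning a noisy conjunction is NP-hard when the hypothesis is a conjunction~\cite{FGKP09}, a constant-width CNF~\cite{KS08}, a halfspace~\cite{FGRW12}, or a function of constantly many halfspaces~\cite{GS21}. These reductions produce distributions of polynomial support, which a polynomial-size tree can memorize. Under average-case assumptions, polynomial time is ruled out for all hypotheses~\cite{DS16,DV21}.

The improper algorithm of~\cite{KKMS08} agnostically learns disjunctions in time $2^{\tilde O(\sqrt n)}$, and $2^{\Omega(\sqrt n)}$ is necessary for methods based on fixed features or correlational queries~\cite{KS10,GKK20}. Those bounds do not apply to general algorithms: Diakonikolas, Kane, and Ren~\cite{DKR25} achieve $2^{\tilde O(n^{1/3})}$, and note that only quasipolynomial lower bounds are known even for statistical queries. To our knowledge, Theorems~\ref{thm:trees} and~\ref{thm:circuits} are the first bounds beyond quasipolynomial for this problem against general learners whose trees or circuits may have any size.

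\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Reference & Target & Distribution & Noise & Hypothesis & Time\\ \hline\hline
\cite{EH89} & tree & any & no & tree & $\le n^{O(\log s)}$\\ \hline
\cite{BLT21} & stochastic tree & uniform & yes & tree & $\le n^{O(\log s)}$\\ \hline\hline
Theorem~\ref{thm:alg} & stochastic tree & any & yes & tree & $\le n^{O(\sqrt{n\log s})}$\\ \hline
Theorem~\ref{thm:trees} & disjunction & any & yes & stochastic tree & $\ge\exp(n^{1/(\log\log n)^{O(1)}})$\\ \hline
Theorem~\ref{thm:circuits} & disjunction & any & yes & constant depth & $\ge\exp(n^{\Omega(1)})$\\ \hline
\end{tabular}
\caption{Running times at constant accuracy. The last two rows assume randomized ETH and Assumption~\ref{ass:lpn} respectively.}
\end{table}

Three questions remain open. Our upper and lower exponents do not match. Our lower bounds use noise, so they do not settle the case of uncorrupted stochastic targets. They also do not cover hypotheses with large threshold gates, such as a majority vote over polynomially many trees.

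\subsection{Our techniques}

\begin{itemize}
\item[$\circ$] \emph{Forced queries.} Our algorithm always queries a variable that is nearly constant on the current examples, if there is one. Such queries involve no search and rarely have a surprising answer. All other queries are fairly balanced, so a small tree makes few of them on a typical input. Related splits into heavy and light coordinates appear in~\cite{BFS86,DKR25}.

\item[$\circ$] \emph{Noise that only a witness can avoid.} We encode the label as the OR of many bits, so that a conjunction learns almost nothing unless it requires many of them to be $0$. We then add clusters of ones. A disjunction built from a satisfying assignment usually avoids every cluster. If there is no satisfying assignment, then any conjunction wide enough to read the label meets a cluster, except with exponentially small probability. The distribution is given by a sampler, and its support is too large to memorize. Hirahara~\cite{Hir22} earlier combined low-error PCPs with secret sharing to prove hardness for hypotheses of bounded size.

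\item[$\circ$] \emph{A switching lemma for clustered noise.} When the clusters come from an expanding set system, we show that they collapse narrow DNFs, as independent restrictions do~\cite{Has86}. When the system has a planted non-expanding set, a suitable disjunction passes through the same noise intact. Since an OR of ORs is an OR, we can apply the noise $k$ times and remove $k$ layers from the hypothesis while the target remains one gate.
\end{itemize}

\subsection{Preliminaries}

Each internal node of a stochastic decision tree queries a variable or tosses a biased coin. The size of a tree is its number of leaves, and $\mu_T(x)=\Pr[T(x)=1]$. Circuits have unbounded fan-in AND and OR gates and free negations, and their size is the number of gates. Learners write out their hypotheses, so running time bounds size. Logarithms are base $2$. We ignore the negligible error of sampling rational probabilities with fair coins.

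The structural lemma of~\cite{BLT21} does not need uniformity. We recall its proof.

\begin{fact}[Removing the coins~\cite{BLT21}]\label{fact:coins}
For every $\D$ and every size-$s$ stochastic tree $T$, some deterministic tree of size at most $s^{\lceil1/\eps^2\rceil}$ has error at most $\opt+\eps$.
\end{fact}
\begin{proof}
Fix the coins of $T$ independently $\lceil1/\eps^2\rceil$ times, and let $\bar\mu$ be the average of the resulting trees. Each $\bar\mu(x)$ has mean $\mu_T(x)$ and variance at most $\eps^2/4$, so some outcome has $\E_\D|\bar\mu-\mu_T|\le\eps/2$. Stacking the trees computes the rounding of $\bar\mu$. Where it differs from the rounding of $\mu_T$, the excess error is $2|\mu_T-1/2|\le2|\bar\mu-\mu_T|$.
\end{proof}

For distributions $\D_0,\D_1$ on $\zo^n$, write $\adv(h)=\E_{\D_1}h-\E_{\D_0}h$. Fix a hypothesis class and an integer $d\ge1$. The pair $(\D_0,\D_1)$ is
\begin{itemize}
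\item[$\circ$] \emph{$d$-easy} if some monotone disjunction $f$ has $\Pr_{x\sim\D_y}[f(x)\ne y]\le1/(20d)$ for both $y\in\zo$;
\item[$\circ$] \emph{$d$-hard} if every hypothesis of size at most $2^d$ has $|\adv(h)|\le2^{-d}$.
\end{itemize}

\begin{lemma}[Learners yield tests]\label{lem:test}
Let $d\ge\Lambda(n)$. A $\Lambda$-weak learner yields a test that uses $\poly(2^\Lambda,n,d)$ time and draws from $\D_0,\D_1$. It accepts $d$-easy pairs with probability at least $0.9$ and $d$-hard pairs with probability at most $0.1$.
\end{lemma}
\begin{proof}
Run the learner ten times, for at most $2^\Lambda$ steps each, on fresh examples $(x,y)$ with $y$ uniform and $x\sim\D_y$. Estimate the advantage of each output to within $1/(4d)$, with total failure probability $0.01$. Accept if some estimate is at least $1/d$. A hard pair is rejected when the estimates are accurate, as $2^{-d}\le1/(2d)$.

For an easy pair, Markov's inequality shows that with probability at least $19/20$, at most a $1/d$ fraction of the labels in a run differ from $f$. The sample can therefore be coupled with a legal corruption of a sample of $f$ so that they agree with probability $19/20$. With probability at least $2/3-1/20$, the run returns $h$ with $\Pr[h(x)\ne y]\le1/2-1/d+1/(20d)$. This means $\adv(h)\ge1.9/d$.
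\end{proof}

\section{Hiding a bit in an OR}

Both lower bounds start from a secret sharing scheme that is decoded by OR. Schemes of this kind are due to~\cite{BIVW16,BW17}, and interpolation at squares follows~\cite{Spa08}. We prove the version that we need.

\begin{lemma}[Sharing a bit]\label{lem:share}
Let $t\ge1$ and $L\ge8$ be integers, let $H=L+L^2t^2$, and let $M\ge4H$. There are distributions $\mathcal P_0,\mathcal P_1$ on $\zo^M$, samplable in time $\poly(M)$, such that:
\begin{enumerate}
\item $\Pr_{z\sim\mathcal P_y}[\mathrm{OR}(z)\ne y]\le7/L$ for both $y$.
\item Every decision tree of depth at most $t$ has advantage $0$.
\item Every conjunction with at most $M/(4H)$ negative literals has $|\adv|\le4^{-t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a_j=L+L^2j^2$ for $0\le j\le t$. By Lagrange interpolation, every polynomial $\psi$ of degree at most $t$ satisfies $\psi(0)=\sum_jc_j\psi(a_j)$, where $c_j=\prod_{i\ne j}a_i/(a_i-a_j)$. We have $c_0>0$, and for $j\ge1$,
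\[
|c_j|=\frac1{Lj^2}\prod_{\substack{1\le i\le t\\ i\ne j}}\frac{i^2+1/L}{|i^2-j^2|}
\le\frac{e^{\pi^2/(6L)}}{Lj^2}\cdot\frac{2(t!)^2}{(t-j)!\,(t+j)!}\le\frac4{Lj^2}.
\]
Thus $\sum_{j\ge1}|c_j|\le7/L$. Rewrite the interpolation identity as
\[\psi(0)+\sum_{c_j<0}|c_j|\,\psi(a_j)=\sum_{c_j>0}c_j\,\psi(a_j).\]
Taking $\psi=1$ shows that the two sides have the same total weight. Normalizing them gives distributions $\nu_0$ and $\nu_1$ on $[0,H]$ with the same first $t$ moments. Moreover $\nu_0(0)\ge1-7/L$, and $\nu_1$ is supported on $[L,H]$.

To sample $\mathcal P_y$, draw $a\sim\nu_y$ and set each bit to $1$ independently with probability $p=a/M$. Item 1 follows, since $(1-L/M)^M\le e^{-L}\le7/L$.

Given $a$, a conjunction with $j$ positive and $j'$ negative literals on distinct variables holds with probability $\sum_i(-1)^i\binom{j'}ip^{i+j}$. The summands of degree at most $t$ have equal expectations under $\nu_0$ and $\nu_1$. Summing over leaves gives item 2. In item 3 we have $p\le1/4$ and $j'p\le1/4$. The remaining summands then total at most $\sum_{i>t}4^{-i}=4^{-t}/3$ in absolute value under each distribution.
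\end{proof}

\section{A backtracking algorithm for trees of unbounded depth}

Fix a labeled sample $\cS$ and a parameter $p\in(0,1/2]$. For a partial assignment $\rho$, let $\cS_\rho$ be the examples consistent with it. An unset variable is \emph{skewed} at $\rho$ if one of its values occurs in less than a $p$ fraction of $\cS_\rho$. That value is called \emph{rare}.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
$\textsc{Search}(\rho,a,b)$:
\begin{enumerate}
\item If $a=0$, or $b=0$, or $\cS_\rho$ is empty, or $\rho$ sets every variable, return a leaf with a majority label of $\cS_\rho$.
\item (\emph{Forced query.}) If some variable is skewed, let $x_i$ be the first one. Return the tree that queries $x_i$ and recurses with budgets $(a,b-1)$ on the rare branch and $(a,b)$ on the other.
\item (\emph{Free query.}) Otherwise, for each unset $x_i$, build the tree that queries $x_i$ and recurses with budgets $(a-1,b)$ on both branches. Return the one with the fewest errors on $\cS_\rho$.
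\end{enumerate}
\end{minipage}}
\end{center}

Given a size bound $S$, set
\[\lambda=\ln(2S/\eps),\qquad p=\min\{1/2,\sqrt{\lambda/n}\},\qquad a=\lceil\lambda/p\rceil,\qquad b=\lceil2pn+2\lambda\rceil,\]
and let $h=\textsc{Search}(\emptyset,a,b)$. We write $\err_\cS$ for error on $\cS$.

\begin{lemma}[Correctness of \textsc{Search}]\label{lem:correct}
Every deterministic tree $T$ of size at most $S$ satisfies $\err_\cS(h)\le\err_\cS(T)+\eps$.
\end{lemma}
\begin{proof}
Call a tree \emph{admissible} if each node is a leaf or makes a query that \textsc{Search} permits there with the remaining budgets. The leaves returned by \textsc{Search} carry majority labels, so each call does at least as well as a single leaf. By induction, $h$ does at least as well on $\cS$ as every admissible tree.

Build a tree $T'$ computing $T$, ignoring budgets for now. At $\rho$, follow $T$ from its root as far as $\rho$ determines. If this reaches a leaf, stop with its label. Otherwise query the first skewed variable if there is one, and query the variable at the current node of $T$ if there is none. Run $T'$ on a uniform example from $\cS$. Let $A$ count the free queries and $B$ the rare branches.

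There are at most $n$ forced queries, each taking the rare branch with conditional probability less than $p$. Hence $\E[2^B]\le(1+p)^n$, and $\Pr[B\ge b]\le e^{pn}2^{-b}\le\eps/2$.

Let $U\ge1$ be the number of leaves below the current node of $T$. It never increases. At a free query each branch has conditional probability at most $1-p$, so $U$ shrinks in expectation by a factor $1-p$. Therefore $U(1-p)^{-A}$, evaluated along the path, is a supermartingale, and $\Pr[A\ge a]\le S(1-p)^a\le\eps/2$.

Cutting $T'$ wherever step 1 applies gives an admissible tree that agrees with $T$ on all but an $\eps$ fraction of $\cS$.
\end{proof}

\begin{lemma}[Efficiency of \textsc{Search}]\label{lem:efficient}
The number of recursive calls, and hence the size of $h$, is at most $n^{O(\sqrt{n\lambda})}$, regardless of $|\cS|$.
\end{lemma}
\begin{proof}
A call is determined by its depth, together with the positions and literals of the free queries and rare branches leading to it. There are at most $\min\{n,a+b\}=O(\sqrt{n\lambda})$ such steps, and each has at most $2n^2$ descriptions.
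\end{proof}

\section{Learning with tree hypotheses: proofs of Theorems~\ref{thm:alg} and~\ref{thm:trees}}

\subsection{Proof of Theorem~\ref{thm:alg}}

Let $T^\star$ be the tree from Fact~\ref{fact:coins}. Run \textsc{Search} on the corrupted sample $\cS$ with $S=s^{\lceil1/\eps^2\rceil}$, so that $\lambda=O(\log s/\eps^2)$. Let $S'$ be the size bound in Lemma~\ref{lem:efficient}. There are $n^{O(S')}$ trees of size at most $S'$. Take $O((S'\log n+\log(1/\delta))/\eps^2)$ examples. By Hoeffding's inequality, with probability $1-\delta$ all these trees and $T^\star$ have error on the clean sample $\cS^\circ$ within $\eps$ of their true error.

Corruption changes every empirical error by at most $\eta$. By Lemma~\ref{lem:correct}, the true error of $h$ is therefore at most
\[\err_\cS(h)+\eta+\eps\le\err_\cS(T^\star)+\eta+2\eps\le\err_{\cS^\circ}(T^\star)+2\eta+2\eps\le\opt+2\eta+4\eps.\]
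The running time is polynomial in $S'$ and the sample size. Replacing $\eps$ by $\eps/4$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:trees}}

We use the PCP of Dinur, Harsha, and Kindler.

\begin{fact}[{\cite[Theorem 1.4]{DHK15}}]\label{fact:pcp}
There are a constant $c_0$ and a polynomial-time map from 3CNFs of length $N'$ to lists of constraints with the following properties. Each constraint is an efficiently computable predicate on a $q$-tuple of variables over an alphabet $\Sigma$, where $q\le(\log\log N')^{c_0}$ and $|\Sigma|\le N'$. If the formula is satisfiable, so is the list. Otherwise, no assignment satisfies more than an $(N')^{-1/c_0}$ fraction of the constraints.
\end{fact}

The theorem follows from a gap with exponentially small soundness.

\begin{proposition}[One good disjunction, or no useful conjunction]\label{prop:gap}
There is a constant $c'$ such that every 3CNF $\varphi$ of large length $N$ determines distributions $\D_0,\D_1$ on $\zo^n$, with $N\le n\le N^{(\log\log N)^{c'}}$, that can be sampled in time $\poly(n)$ given $\varphi$ and satisfy the following.
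\begin{enumerate}
\item If $\varphi$ is satisfiable, the pair is $N$-easy.
\item Otherwise every conjunction $C$, of any width, has $|\adv(C)|\le4^{-N}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $t=N$, $L=200N$, $H=L+L^2t^2$, $\beta=1/(4H)$, and $g=2LN$. Pad $\varphi$ to length $N'=\lceil N^{(\log\log N)^{c_0+1}}\rceil$ and apply Fact~\ref{fact:pcp}. Then $q\le(2\log\log N)^{c_0}$. Since $g/\beta=\poly(N)$, for large $N$ we have
\begin{equation}\label{eq:sound}
(N')^{-1/c_0}<(\beta/2g)^{q+1}.
\end{equation}
Repeat every constraint $N'\ge4H$ times, and let $M$ be the resulting number of constraints.

\medskip\noindent\emph{The distributions.} There is a coordinate $(u,a)$ for each constraint $u$ and each $a\in\Sigma^q$. Thus $n=M|\Sigma|^q$, which is in the stated range for $c'=2c_0+2$. Call $(u,a)$ \emph{valid} if $a$ is a consistent assignment to the variables of $u$ that satisfies $u$. An \emph{atom} is a pair $(v,\sigma)$ of a variable and a symbol. A valid coordinate \emph{touches} the atoms $(v,a_v)$ for $v$ in $u$. The atom $(v,\sigma)$ has weight $w_v$, the probability that a random entry of a random constraint is $v$.

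To sample $\D_y$, draw $z\sim\mathcal P_y$ from Lemma~\ref{lem:share}, with one bit per constraint. Independently activate each atom $(v,\sigma)$ with probability $w_v/L$. Invalid coordinates are $0$, and valid ones are
\[x_{u,a}=z_u\vee[\,(u,a)\text{ touches an active atom}\,].\]

\medskip\noindent\emph{Completeness.} Fix an assignment satisfying all constraints, and let $f$ be the OR of the $M$ coordinates that agree with it. They touch atoms of total weight $1$. Except with probability $1/L$, none of these atoms is active, and then $f(x)=\mathrm{OR}(z)$. So $f$ errs with probability at most $8/L\le1/(20N)$.

\medskip\noindent\emph{Soundness.} Suppose $\varphi$ is unsatisfiable. We claim that if a set $Z$ of valid coordinates involves more than $\beta M$ constraints, then it touches atoms of total weight more than $g$. This is the usual list-decoding argument (cf.~\cite{DS04}).

Suppose not, and let $\ell_v$ count the symbols $\sigma$ for which $Z$ touches $(v,\sigma)$. Then $\sum_vw_v\ell_v\le g$. By Markov's inequality, the average of $\ell_v$ over the entries of $u$ exceeds $2g/\beta$ for at most a $\beta/2$ fraction of constraints $u$. So at least a $\beta/2$ fraction of constraints are involved in $Z$ and have average at most $2g/\beta$. Give each variable with $\ell_v>0$ a uniformly random one of its $\ell_v$ symbols. By the AM--GM inequality, each of these constraints is satisfied with probability at least $(\beta/2g)^q$. Some assignment therefore satisfies a $(\beta/2g)^{q+1}$ fraction of all constraints, contradicting~\eqref{eq:sound}.

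Now let $C$ be a conjunction. We may assume that it mentions only valid coordinates. Let $Z$ be those that it requires to be $0$.

If $Z$ involves more than $\beta M$ constraints, then $C$ can hold only when a set of atoms of weight more than $g$ is entirely inactive. Under either distribution this has probability at most $e^{-g/L}\le4^{-N}$.

Otherwise, condition on the set of active atoms, whose law does not depend on $y$. Each $x_{u,a}$ is now the constant $1$ or the bit $z_u$. So $C$ is identically $0$, or is a conjunction in $z$ with at most $\beta M$ negative literals. Item 3 of Lemma~\ref{lem:share} bounds its advantage by $4^{-N}$.
\end{proof}

The mean function of a stochastic tree is a sum of conjunctions, one per leaf labeled $1$, with coefficients in $[0,1]$. So when $\varphi$ is unsatisfiable, a tree of size at most $2^N$ has $|\adv|\le2^N4^{-N}$, and the pair is $N$-hard. Take $c=c'+1$. Then $\Lambda(n)\le N^{1/\log\log N}$, and Lemma~\ref{lem:test} with $d=N$ decides $\varphi$ in time $2^{N^{o(1)}}$. \qed

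\medskip
By linearity, the same bound on the advantage holds for every additive ensemble $\sum_j\alpha_jT_j$ with $\sum_j|\alpha_j|\cdot\mathrm{size}(T_j)\le2^N$.

\section{A switching lemma for expanding set systems}\label{sec:switch}

The preceding construction need not fool DNFs, which can look for a constraint whose valid coordinates are all $1$. We now hide the label in individual coordinates. This requires a stronger form of expansion.

\begin{definition}[Planted and expanding systems]
A \emph{set system} consists of a finite set $\mathcal C$ of \emph{cells}, a finite set of \emph{atoms} touched by each cell, and positive integers $M,N$. It is \emph{planted} if some $M$ cells together touch at most $N$ atoms. It is \emph{$g$-expanding} if every set of at least $M/g$ cells touches more than $gN$ atoms.
\end{definition}

Throughout this section, fix integers $t\ge128$ and $m\ge1$, put $g=mt^{30}$, and fix a set system with $M\ge g$. Let $\Omega=[m]\times\mathcal C$, and assume $2|\Omega|+1\le2^t$. We identify subsets of $\Omega$ with points of $\zo^\Omega$. Set
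\[
\tau=t^{-7},\qquad r=4t^2,\qquad K=8tr,\qquad \ell=\frac{2mM}{\tau^2g},\qquad \kappa=\frac{\tau}{t\ell},\qquad\theta=\tau\kappa.
\]

A \emph{batch} is the following random subset of $\Omega$. Activate each atom independently with probability $1/(\tau gN)$. Then include each $(i,c)$ whose cell touches an active atom, independently with probability $\tau$. A \emph{round} is a union of $t$ independent batches. Conditioned on all its activations, a round contains the elements of $\Omega$ independently, each with probability at most $t\tau$.

Let $O$ be a union of $K$ independent rounds. Let $X$ contain each element of $\Omega$ independently with probability $\theta$. Define a random map $\rho:\zo^m\to\zo^\Omega$ by
\[\rho(z)=O\cup\{(i,c)\in X:z_i=1\}.\]
Every coordinate of $\rho(z)$ is a constant or a bit of $z$, so $\rho$ is a random projection in the sense of~\cite{RST15}. It behaves very differently in the planted and expanding cases.

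\begin{lemma}[Planted systems preserve disjunctions]\label{lem:planted}
Suppose the system is planted. For every monotone disjunction $f$ on $\zo^m$ there is a monotone disjunction $f'$ on $\zo^\Omega$ such that $\Pr_\rho[f'(\rho(z))\ne f(z)]\le t^{-2}$ for all $z$.
\end{lemma}
\begin{proof}
Let $f$ be the OR over $I\subseteq[m]$, let $A$ be the planted set of cells, and let $f'$ be the OR over $I\times A$. If $f(z)=0$, an error requires some batch to activate an atom touched by $A$. This has probability at most $Kt/(\tau g)\le32t^{-19}$. If $z_i=1$ for some $i\in I$, an error requires $X$ to miss $\{i\}\times A$. This has probability at most $e^{-\theta M}=e^{-t/2}$.
\end{proof}

\begin{lemma}[Switching lemma]\label{lem:switch}
Suppose the system is $g$-expanding, and let $F$ be a DNF of width at most $t$ on $\zo^\Omega$. With probability at least $1-2^{1-t}$, the function $F\circ\rho$ has a decision tree of depth at most $t$.
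\end{lemma}

For the rest of the section the system is $g$-expanding. We first show that a round is likely to contain a member of any well-spread family. We deduce that few terms of $F$ can be close to becoming the first term satisfied by $O$. A union bound over $X$ then finishes the proof.

\subsection{Rounds contain spread sets}

\begin{lemma}[Batches hit large sets]\label{lem:hit}
A batch misses a fixed set $S\subseteq\Omega$ of size at least $\ell$ with probability at most $\tau$.
\end{lemma}
\begin{proof}
The set $S$ involves at least $\ell/m\ge\tau^{-2}\lceil M/g\rceil$ cells. Choose $\tau^{-2}$ disjoint groups of $\lceil M/g\rceil$ of them. Each group touches more than $gN$ atoms, so it touches an active atom except with probability $e^{-1/\tau}$. If all groups do, at least $\tau^{-2}$ elements of $S$ are eligible for inclusion, and all are left out with probability at most $e^{-1/\tau}$. Finally, $(\tau^{-2}+1)e^{-1/\tau}\le\tau$.
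\end{proof}

Following~\cite{ALWZ21}, a random set $R$ is \emph{$\kappa$-spread} if $\Pr[J\subseteq R]\le\kappa^{|J|}$ for every set $J$.

\begin{lemma}[Rounds imitate independent noise]\label{lem:spread}
Let $\mathcal R$ be a family of subsets of $\Omega$, each of size at most $t$, that supports a $\kappa$-spread distribution. A round contains a member of $\mathcal R$ with probability at least $1/3$.
\end{lemma}
\begin{proof}
Let $Y$ contain each element independently with probability $p=t\kappa=\tau/\ell$. Let $R,R'$ be independent draws from the spread distribution, and put $\xi(Y)=\E_R[p^{-|R|}\mathbf 1[R\subseteq Y]]$. Then $\E\xi=1$, and
\[\E\xi^2=\E\,p^{-|R\cap R'|}\le\E_R\sum_{J\subseteq R}(\kappa/p)^{|J|}\le(1+1/t)^t\le e.\]
By Cauchy--Schwarz, $Y$ contains a member of $\mathcal R$ with probability at least $1/e$.

We now replace the elements supplied by $Y$ one at a time. Let $W_j$ be the union of the first $j$ batches of a round independent of $Y$. Let $\mathcal E_j$ be the event that some $R\in\mathcal R$ has $R\setminus W_j\subseteq Y$ and $|R\setminus W_j|\le t-j$. We know that $\Pr[\mathcal E_0]\ge1/e$, and $\mathcal E_t$ is the event we want. Since $1/e-2t\tau\ge1/3$, it suffices to show $\Pr[\mathcal E_j\setminus\mathcal E_{j+1}]\le2\tau$ for $j<t$.

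Fix $W_j$, and let $\mathcal R'$ consist of the sets $R\setminus W_j$ of size at most $t-j$. If $\emptyset\in\mathcal R'$ then $\mathcal E_{j+1}$ holds, so assume otherwise. Define
\[S(Y)=\{\omega:\text{ some }R\in\mathcal R'\text{ has }\omega\in R\text{ and }R\setminus\{\omega\}\subseteq Y\}.\]
If $\mathcal E_j$ holds, then $Y$ meets $S(Y)$. If batch $j+1$ meets $S(Y)$, then $\mathcal E_{j+1}$ holds. By Lemma~\ref{lem:hit}, outcomes with $|S(Y)|\ge\ell$ therefore contribute at most $\tau$.

For the other outcomes, note that $S(Y)$ grows with $Y$, and that adding $\omega$ to $Y$ does not change whether $\omega\in S(Y)$. Hence
\begin{align*}
\Pr[Y\cap S(Y)\ne\emptyset,\ |S(Y)|<\ell]
&\le\sum_\omega p\,\Pr[\omega\in S(Y\cup\{\omega\}),\ |S(Y\cup\{\omega\})|<\ell]\\
&\le p\sum_\omega\Pr[\omega\in S(Y),\ |S(Y)|<\ell]\ \le\ p\ell=\tau.\qedhere
\end{align*}
\end{proof}

\subsection{The first satisfied term is stable}

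All DNFs below have width at most $t$ and a fixed order on their terms. Write a term as a pair $(P,Z)$ of disjoint sets, holding its positive and negative variables. Given $O$, the term is \emph{alive} if $Z\cap O=\emptyset$, and its \emph{residual} is $P\setminus O$.

Call $O$ \emph{unstable} for $F$ if there is a distribution on alive terms, each strictly preceding every term satisfied by $O$, under which the residual is $\kappa$-spread. We bound the probability of this event by an encoding argument in the style of Razborov~\cite{Raz95}, applied to whole rounds.

\begin{lemma}[Stability]\label{lem:stable}
For every $F$, we have $\Pr[O\text{ is unstable for }F]\le2^{1-r}$.
\end{lemma}
\begin{proof}
Draw independent rounds $B_1,\dots,B_{K+r}$, and for $I\subseteq[K+r]$ let $O_I=\bigcup_{i\notin I}B_i$. Call an $r$-element set $I$ \emph{special} if for each $i\in I$ there is a term $(P,Z)$ such that
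\begin{itemize}
\item[$\circ$] it strictly precedes every term satisfied by $O_I$;
\item[$\circ$] $P\subseteq O_I\cup B_i$, and $Z$ is disjoint from all $K+r$ rounds.
\end{itemize}
Let $I^\star$ be the last $r$ indices, and take $O=O_{I^\star}$.

\medskip\noindent\emph{Few sets are special.} Fix the rounds. Let $I$ be special and let $I'\subsetneq I$. For $i\in I\setminus I'$, the set $O_{I'}$ satisfies the term associated with $i$. So the first term $(P,Z)$ satisfied by $O_{I'}$ exists and is not satisfied by $O_I$. Since $Z$ misses $O_{I'}\supseteq O_I$, some $\omega\in P$ lies outside $O_I$. The least index $i\notin I'$ with $\omega\in B_i$ then belongs to $I\setminus I'$.

Given $I'$, we can therefore name a new element of $I$ by naming one of at most $t$ elements of $P$. Starting from $I'=\emptyset$, this shows that at most $t^r$ sets are special. The rounds are exchangeable, so
\begin{equation}\label{eq:special}
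\Pr[I^\star\text{ is special}]\le t^r\Big/\binom{K+r}{r}\le(tr/K)^r=8^{-r}.
\end{equation}

\medskip\noindent\emph{Instability often makes $I^\star$ special.} Fix an unstable $O$, and let $\mathcal F$ be the support of its distribution on terms. Call a fresh round $B$ \emph{successful} if some $(P,Z)\in\mathcal F$ has $P\setminus O\subseteq B$ and $Z\cap B=\emptyset$.

By Lemma~\ref{lem:spread}, $B$ contains the residual of a term of $\mathcal F$ with probability at least $1/3$. Condition on the activations of $B$, and on $(P,Z)$ being the first such term. This fixes the coordinates in $P\setminus O$ and imposes a decreasing event on the remaining independent coordinates. By Harris's inequality, the increasing event that $B$ meets $Z$ has conditional probability at most $t^2\tau\le1/4$. So $B$ is successful with probability at least $1/4$.

All the rounds indexed by $I^\star$ are successful with probability at least $4^{-r}$. Conditioned on this they remain independent, and each contains any given element with probability at most $4t\tau$. For each such $B_i$, let $(P_i,Z_i)$ be the first term witnessing its success. The probability that some $Z_i$ meets another of these rounds is at most $4r^2t^2\tau=64/t\le1/2$. If this does not happen, $I^\star$ is special, because each $Z_i$ also misses $O$.

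Thus $\Pr[I^\star\text{ is special}]\ge\frac12\,4^{-r}\Pr[O\text{ is unstable}]$. Comparing with~\eqref{eq:special} proves the lemma.
\end{proof}

Call a term \emph{essential} if it is alive and its residual does not contain the residual of any earlier alive term. Essential terms have distinct residuals. Call $O$ \emph{good} for $F$ if, for every $j\ge1$, at most $\kappa^{-j}$ essential terms have a residual of size $j$.

\begin{lemma}[Few essential terms]\label{lem:good}
For every $F$, we have $\Pr[O\text{ is not good for }F]\le2^{t^2+1-r}$.
\end{lemma}
\begin{proof}
Suppose the bound fails for $j$. Choose an inclusion-maximal set $Q$ that lies in more than $\kappa^{-(j-|Q|)}$ of the essential residuals of size $j$. The empty set qualifies, so $Q$ exists. The residuals are distinct, so $|Q|<j\le t$. Draw uniformly one of the essential terms whose residual $R$ has size $j$ and contains $Q$. By maximality, $R\setminus Q$ is $\kappa$-spread.

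Let $F^Q$ be obtained by replacing each term $(P,Z)$ with $(P\setminus Q,Z)$. A term of $F^Q$ satisfied by $O$ comes from an alive term of $F$ whose residual lies in $Q\subsetneq R$. Since the drawn term is essential, it strictly precedes every such term. So $O$ is unstable for $F^Q$. There are at most $(|\Omega|+1)^t\le2^{t^2}$ choices for $Q$, and Lemma~\ref{lem:stable} applies to each.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:switch}}

Treat the coordinates in $X\setminus O$ as distinct free variables. This suffices, since identifying variables cannot increase decision tree depth.

For a partial assignment $\sigma$, let $F_\sigma$ be the DNF obtained by substituting $\sigma$ into $F$. At most $(2|\Omega|+1)^t\le2^{t^2}$ assignments $\sigma$ set fewer than $t$ coordinates. By Lemma~\ref{lem:good}, $O$ is good for all these $F_\sigma$, except with probability $2^{2t^2+1-r}\le2^{-t}$. Fix such an $O$.

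Consider the canonical decision tree, starting with $\sigma$ empty. Find the first alive term $(P,Z)$ of $F_\sigma$ whose residual lies in $X$. If there is none, output $0$. Otherwise its free variables form the set $J=(P\setminus O)\cup(Z\cap X)$. If $J$ is empty, output $1$. If not, query all of $J$, add the answers to $\sigma$, and repeat. The term found is always essential for $F_\sigma$: an earlier alive term with residual inside $P\setminus O$ would have been found first.

Define a \emph{move} from $\sigma$ to be a nonempty set $J$ with an assignment to it, where $J$ is the union of the residual of an essential term $(P,Z)$ of $F_\sigma$ and a subset of $Z$. Moves do not depend on $X$, and successive moves use disjoint sets. Give a move weight $(2\theta)^{|J|}$. Each $J$ has $2^{|J|}$ assignments, and at most one essential residual is empty. So if $\sigma$ sets fewer than $t$ coordinates, the moves from $\sigma$ have total weight at most
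\[\Big(1+\sum_{j\ge1}\kappa^{-j}(4\theta)^j\Big)(1+4\theta)^t-1\le\frac{(1+4\tau)^t}{1-4\tau}-1\le\frac12.\]

If the canonical tree has depth at least $t$, then $X$ contains the sets of some sequence of moves whose total size first reaches $t$ at the last move. For a fixed such sequence this has probability $\theta^{\sum|J|}$, which is at most $2^{-t}$ times the product of its weights. Summing over all sequences gives at most $2^{-t}\sum_{i\ge1}2^{-i}=2^{-t}$. \qed

\section{Learning with circuit hypotheses: proof of Theorem~\ref{thm:circuits}}

We first obtain planted and expanding systems that are hard to tell apart. The use of random constraints to hide dense substructures goes back to Feige~\cite{Fei02}.

\begin{lemma}[Set systems from sparse LPN]\label{lem:lpn}
Under Assumption~\ref{ass:lpn}, for every large integer $g$ there are two distributions on set systems, samplable in time $\poly(g)$, with the following properties. They have the same fixed number of cells and the same parameters $M\ge g$ and $N$. With probability $1-o(1)$, the first is planted and the second is $g$-expanding. Circuits of size $2^g$ distinguish them with advantage $o(1)$.
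\end{lemma}
\begin{proof}
Let $\Sigma$ be a vector space over $\mathbb F_2$ with $12g^{q+1}\le|\Sigma|<24g^{q+1}$. Set
\[N=\lceil(4g|\Sigma|^q)^{1/\gamma}\rceil,\qquad M'=\lceil N^{1+\gamma}\rceil,\qquad M=\lceil M'/2\rceil.\]
Draw uniform $q$-element sets $V_1,\dots,V_{M'}\subseteq[N]$. In the first distribution, draw a uniform secret $a^\star\in\Sigma^N$, and let $b_u$ be $\sum_{v\in V_u}a^\star_v$ with each bit flipped independently with probability $N^{-\gamma}$. In the second, let each $b_u\in\Sigma$ be uniform.

The cells are the pairs $(u,a)$ with $a\in\Sigma^{V_u}$ and $\sum_va_v=b_u$. Such a cell touches the atoms $(v,a_v)$. There are exactly $M'|\Sigma|^{q-1}$ cells. A hybrid argument over the $\log|\Sigma|$ bit positions bounds the distinguishing advantage by $\log|\Sigma|/\log^2N=o(1)$, since $2^g+\poly(g)\le2^{N^\gamma}$.

In the first distribution, the secret violates an expected $o(1)$ fraction of the equations. With probability $1-o(1)$ it agrees with at least $M$ cells, and these touch at most $N$ atoms.

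For the second distribution, fix a set of at most $gN$ atoms, of which $\ell_v$ belong to variable $v$. Let $Y_u$ count the cells $(u,a)$ that touch only these atoms. The $Y_u$ are independent and lie in $[0,|\Sigma|^{q-1}]$. By Maclaurin's inequality,
\[\E Y_u=\frac1{|\Sigma|}\,\E\prod_{v\in V_u}\ell_v\le\frac{g^q}{|\Sigma|},\qquad\text{so}\qquad\E\sum_uY_u\le\frac{M}{6g}.\]
A Chernoff bound gives $\Pr[\sum_uY_u\ge M/g]\le2^{-M/(g|\Sigma|^{q-1})}\le2^{-2N|\Sigma|}$. A union bound over the $2^{N|\Sigma|}$ sets of atoms proves expansion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}]
Let $d$ be large. Set $t=3d$, $L=200d$, and $m_0=4(L+L^2t^2)$. Let $\mathcal P_0,\mathcal P_1$ be the distributions on $\zo^{m_0}$ from Lemma~\ref{lem:share}.

For $j=1,\dots,k$, take an independent set system from Lemma~\ref{lem:lpn} with $g_j=m_{j-1}t^{30}$. Let $\mathcal C_j$ be its cells and put $m_j=m_{j-1}|\mathcal C_j|$. As $k$ is constant, the dimension $n=m_k$ satisfies $d\le n\le d^{1/c_k}$ for some constant $c_k>0$. In particular $2m_j+1\le2^t$, so Section~\ref{sec:switch} defines a random projection $\rho_j:\zo^{m_{j-1}}\to\zo^{m_j}$.

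With the set systems fixed, let $\D_y$ be the law of
\[\rho_k(\rho_{k-1}(\cdots\rho_1(z)\cdots)),\qquad z\sim\mathcal P_y,\]
where the projections are independent and drawn afresh for each example. It can be sampled in time $\poly(d)$.

\medskip\noindent\emph{If all the systems are planted, the pair is $d$-easy.} Start from the OR of all $m_0$ bits and apply Lemma~\ref{lem:planted} $k$ times. The resulting disjunction errs with probability at most $7/L+kt^{-2}\le1/(20d)$.

\medskip\noindent\emph{If all the systems are expanding, the pair is $d$-hard.} Let $h$ be a depth-$k$ circuit with at most $2^{d+1}$ gates. We substitute $\rho_k,\rho_{k-1},\dots,\rho_1$ in this order. The invariant is that after $j$ substitutions, every gate of height at most $j$ has a decision tree of depth at most $t$.

This holds for the inputs, and projections do not increase depth. Given the invariant for $j$, each gate of height $j+1$ computes a width-$t$ DNF or its negation. That DNF is independent of the next projection. By Lemma~\ref{lem:switch}, the next substitution gives the gate a tree of depth at most $t$, except with probability $2^{1-t}$.

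Each gate is treated once. So $h\circ\rho_k\circ\dots\circ\rho_1$ has a tree of depth at most $t$, except with probability $2^{d+1}2^{1-t}\le2^{-d}$. Such a tree has advantage $0$ on $(\mathcal P_0,\mathcal P_1)$, and the law of the projections does not depend on $y$. Hence $|\adv(h)|\le2^{-d}$. A stochastic tree of size at most $2^d$ is a mixture of DNFs with at most $2^{d+1}$ gates, so the same bound holds for it.

\medskip
Suppose now that an $n^{c_k}$-weak learner exists. Since $n^{c_k}\le d$, Lemma~\ref{lem:test} gives a test that runs in time $2^{O(d)}$. It accepts with probability at least $0.9-o(1)$ when all $k$ systems come from the first distribution of Lemma~\ref{lem:lpn}, and at most $0.1+o(1)$ when all come from the second. Changing one system at a time, we find a $j$ for which a circuit of size $2^{O(d)}\le2^{g_j}$ distinguishes the two distributions with advantage at least $0.7/k$. This contradicts Lemma~\ref{lem:lpn}.
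\end{proof}

\end{document}
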